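# Minimax Smoothing and Forecasting of Multivariate Gaussian Volatility with Abrupt Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional covariance matrices of $d$ assets from $T$ conditionally Gaussian return vectors, where $T$ is at least a constant multiple of $d$. The covariance path may jump, may depend on past returns and may be arbitrarily ill-conditioned. We measure its variation $v$ by summing the absolute log-eigenvalues of the ratios of successive matrices. For $d\ge2$ we prove that the minimax cumulative Bhattacharyya risk is, up to absolute constants,
$$d^2+d\,T^{1/3}v^{2/3}+d\,v .$$
It is attained by a geodesically convex $\ell_1$-penalized likelihood estimator that does not know $v$. The last fitted matrix, with the penalty tuned to $v$, is a rate-optimal forecast in absolute error unless $v$ is very small. The proofs rest on a bound for the regret of density forecasts that holds for every return sequence. For fixed $d\ge2$, the minimax regret is asymptotic to $(d-1)v/2$ as $v/T\to\infty$.

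*Keywords*: $\ell_1$ penalty, multivariate volatility, total variation, positive definite matrices, minimax rate, forecasting.

*JEL classification*: C14, C32, C58.

# 1 Introduction

Let $y_1,\dots,y_T\in\mathbb R^d$ be the returns of $d$ assets. The risk of any portfolio of these assets is determined by the matrix $\Sigma_t$ in the model
$$y_t=\Sigma_t^{1/2}z_t,\qquad t=1,\dots,T. \tag{1}$$
Here $\Sigma_t$ is positive definite and *predictable*, that is, $\mathcal F_{t-1}$-measurable for some filtration $(\mathcal F_t)$. The vector $z_t$ is $\mathcal F_t$-measurable, standard Gaussian and independent of $\mathcal F_{t-1}$. We assume no dynamics for $\Sigma_t$. So (1) covers Gaussian multivariate GARCH (Engle and Kroner 1995), multivariate stochastic volatility (Harvey, Ruiz and Shephard 1994), leverage effects and deterministic changes of regime.

For one asset, Neto, Sardy and Tseng (2009) proposed to penalize the likelihood by the $\ell_1$ norm of the log-volatility innovations. Their choice of penalty level imitates wavelet thresholding, because of its near minimax properties, but they prove no risk bound. They single out the multivariate case as the most promising open direction. This paper constructs the multivariate estimator, gives a rule for its penalty, and shows that no method has a better worst-case rate.

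In scalar regression, the minimax cumulative squared error over signals of variation $v$ is of order $T^{1/3}v^{2/3}$ for moderate $v$, and total variation penalization attains it (Donoho and Johnstone 1998, Mammen and van de Geer 1997). Weinmann, Demaret and Storath (2014) studied such penalties on manifolds. The closest statistical result to ours is that of Lin and Müller (2021). They obtain the same power of $T$ for penalized Fréchet regression in spaces that include the positive definite cone with its affine-invariant metric. Their result is asymptotic, with bounded dimension and variation. It also needs independent observations that lie in the cone, whereas $y_ty_t^\top$ has rank one.

Fused penalties for covariance and precision matrices have mostly used Euclidean differences, with a view to recovering change points or graphs (Kolar and Xing 2012, Hallac, Park, Boyd and Leskovec 2017). The recent theory of Lin and Poignard (2026) assumes bounded eigenvalues, mixing and $O(\log T)$ breaks. Moen (2024) studies minimax testing for a covariance change.

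In online learning, Baby and Wang (2021) obtained regret of order $T^{1/3}v^{2/3}$, up to logarithms, for exp-concave losses on bounded domains. Wang et al. (2026) and Li et al. (2026) sharpened the dependence on the dimension. These results do not apply here, since the returns and the cone are both unbounded.

We prove three things.

1. For $d\ge 2$ and $T$ at least a constant multiple of $d$, the minimax Bhattacharyya risk in (1) over paths of variation $v$ is of order
$$\Psi_T(v)=d^2+d\,T^{1/3}v^{2/3}+d\,v . \tag{2}$$
The penalized likelihood estimator attains it for all $v$ at once. There is no logarithmic factor, and no condition on eigenvalues, mixing, or the number and spacing of breaks.
2. One sequential density forecaster has regret $O(\Psi_T(v))$ against every path of variation $v$ from a known starting matrix, on every return sequence. We find the exact coefficient of the term linear in $v$ in the minimax regret.
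3. The last fitted matrix has an error controlled by the recent variation alone. With a penalty tuned to $v$, it gives rate-optimal point forecasts in absolute error, in the range stated in Section 3.2.

The last term of (2) is specific to $d\ge2$. For one asset, the estimate $|y_t|$ has cumulative risk $O(T)$ however large $v$ is. For several assets, the risk keeps growing linearly in $v$.

Section 2.1 defines the estimator and Section 2.2 selects its smoothing parameter. Section 2.3 gives the lower bound, and Section 2.4 treats optimization and mean reversion. Section 3 concerns forecasting and Section 4 concludes. The proofs are in the appendices. The letters $c$ and $C$ denote positive absolute constants whose values may change.

# 2 Smoothing the volatility matrix

## 2.1 $\ell_1$ penalized likelihood estimator

For positive definite $A$ and $B$, let $x_1,\dots,x_d$ be the logarithms of the eigenvalues of $A^{-1}B$, and put
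$$\delta_p(A,B)=\|x\|_p,\qquad \delta=\delta_1 .$$
There are $d$ portfolios that are uncorrelated under both $A$ and $B$, and the $x_i$ are the changes in their log-variances. The variation of a path $\Gamma=(\Gamma_1,\dots,\Gamma_T)$ is
$$V(\Gamma)=\sum_{t=2}^T\delta(\Gamma_{t-1},\Gamma_t).$$
Let $p_A$ be the density of $N(0,A)$. Write $p_\Gamma(y)=\prod_t p_{\Gamma_t}(y_t)$ and $L(\Gamma)=-\log p_\Gamma(y)$. The estimator solves
$$\min_\Gamma\ L(\Gamma)+\lambda V(\Gamma). \tag{3}$$
For $d=1$ this is the estimator of Neto et al. (2009) with persistence $\phi=1$, exponential link and penalty level $2\lambda$. The problem is equivariant when the assets are replaced by any $d$ linearly independent portfolios.

Our loss is the Bhattacharyya distance between the conditional laws of the returns,
$$\beta(A,B)=-\log\int\sqrt{p_Ap_B}=\tfrac12\log\det\tfrac{A+B}2-\tfrac14\log\det(AB)=\tfrac12\sum_i\log\cosh\tfrac{x_i}2 .$$
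It is quadratic in small errors of log-variance and linear in large ones:
$$\tfrac1{18}\sum_i\min(x_i^2,|x_i|)\le\beta(A,B)\le\tfrac14\sum_i\min(x_i^2,|x_i|). \tag{4}$$
We also use the Kullback–Leibler divergence
$$\mathrm{KL}(A,B)=\tfrac12\{\operatorname{tr}(B^{-1}A)-d-\log\det(B^{-1}A)\}.$$

## 2.2 Selection of the smoothing parameter $\lambda$

Let $\kappa$ be the absolute constant fixed in Appendix C. Solve (3) with $\lambda=\kappa d/\varepsilon$ for each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ such that $\varepsilon\ge\sqrt{d/T}$. Among these fits, let $\hat\Sigma$ be the one with the smallest value of
$$L(\Gamma)+\mathrm{pen}_\varepsilon(V(\Gamma)),\qquad \mathrm{pen}_\varepsilon(v)=\kappa d\,(v/\varepsilon+T\varepsilon^2). \tag{5}$$
Ties may be broken in any measurable way. The rule amounts to a concave penalty on $V$, a device used for least squares by van de Geer (2001).

**Theorem 1.** *Assume (1) and $T\ge Cd$. Then $\hat\Sigma$ exists almost surely. For every $x>0$, with probability at least $1-e^{-x}$,*
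$$\sum_{t=1}^T\beta(\hat\Sigma_t,\Sigma_t)\le C\,\Psi_T(V(\Sigma))+2x. \tag{6}$$
*Moreover, for every predictable path $\Gamma$,*
$$\mathbb E\sum_{t=1}^T\beta(\hat\Sigma_t,\Sigma_t)\le5\,\mathbb E\sum_{t=1}^T\mathrm{KL}(\Sigma_t,\Gamma_t)+C\,\mathbb E\,\Psi_T(V(\Gamma)). \tag{7}$$

The proof is in Appendix C. Since $\Psi_T$ is concave, the risk is at most $C\Psi_T(v)$ whenever $\mathbb EV(\Sigma)\le v$.

Inequality (7) also covers rough paths. Suppose $\delta_\infty(\Sigma_s,\Sigma_t)\le K(|t-s|/T)^\alpha$ with $0<\alpha\le1$. Let $\Gamma$ freeze $\Sigma$ at the start of blocks of length $\lceil T/k\rceil$. With constants depending on $K$, the sum of divergences is $O(Tdk^{-2\alpha})$ and $V(\Gamma)=O(dk^{1-\alpha})$. Taking $k=\lceil(T/d)^{1/(2\alpha+1)}\rceil$ gives the average risk $O\{d\,(d/T)^{2\alpha/(2\alpha+1)}\}$, without knowledge of $\alpha$ or $K$.

## 2.3 Minimax optimality

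**Theorem 2.** *Let $T\ge d$ and $v\ge0$, with $v\le T$ if $d=1$. There is a distribution on paths satisfying $d\sum_{t\ge2}\delta_\infty(\Sigma_{t-1},\Sigma_t)\le v$ with the following property. If $\Sigma$ is drawn from it independently of the $z_t$, then for every $t$ and every estimator $\tilde\Sigma_t$ based on $y_1,\dots,y_T$,*
$$\mathbb E\,\beta(\tilde\Sigma_t,\Sigma_t)\ge c\,\frac{\Psi_T(v)}T,\qquad \mathbb E\,\delta(\tilde\Sigma_t,\Sigma_t)\ge c\,d\left\{\sqrt{\frac dT}+\Big(\frac vT\Big)^{1/3}+\frac vT\right\}. \tag{8}$$

The proof is in Appendix E. For $d\ge2$ and $T\ge Cd$, Theorems 1 and 2 give
$$c\,\Psi_T(v)\le\inf_{\tilde\Sigma}\ \sup_{V(\Sigma)\le v}\ \mathbb E\sum_t\beta(\tilde\Sigma_t,\Sigma_t)\le C\,\Psi_T(v).$$
The supremum may run over deterministic paths or over all predictable ones.

Since $\delta\le d^{1-1/p}\delta_p\le d\,\delta_\infty$, the same estimator is rate-optimal over paths of $\delta_p$-length at most $w$, for every $p\in[1,\infty]$. For the Riemannian length, $p=2$, the rate is $d^2+d^{4/3}T^{1/3}w^{2/3}+d^{3/2}w$.

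## 2.4 Optimization and persistence

Write $A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$, $0\le s\le1$, for the geodesic from $A$ to $B$. Along it, $\log\det$ is linear and $y^\top(A\#_sB)^{-1}y$ is a nonnegative combination of exponentials in $s$; compare Wiesel (2012). The penalty is also convex along geodesics (Appendix A). Hence every local minimum of (3) is global. The proof of Theorem 1 shows that it suffices to minimize (5) to within an additive error $d^2$.

To include a long-run level $M$ and a persistence $\phi\in[0,1]$, replace $V$ in (5) by
$$P_{\phi,M}(\Gamma)=\sum_{t=1}^T\eta_t,\qquad \eta_t=\delta(M\#_\phi\Gamma_{t-1},\Gamma_t),\quad\Gamma_0=M .$$
Put $r_t=\delta(M,\Gamma_t)$. Then $r_t\le\phi r_{t-1}+\eta_t$, and so
$$\delta(\Gamma_{t-1},\Gamma_t)\le(1-\phi)r_{t-1}+\eta_t\le2\eta_t+r_{t-1}-r_t .$$
Summing gives $V\le2P_{\phi,M}$. As Appendix C shows, (6) and (7) then hold for any $(\varepsilon,\phi,M,\Gamma)$ whose criterion is at most the minimum of (5). Any descent method started from $\hat\Sigma$, $\phi=1$ and $M=\hat\Sigma_1$ meets this condition. A global minimum in $\phi$ is not needed.

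# 3 Volatility forecasting

## 3.1 Density forecasts

A sequence of forecasts $q(y_t\mid y_1,\dots,y_{t-1})$ is the same as a joint density $q$ on $(\mathbb R^d)^T$. Its regret against a path $\Gamma$ is $\log\{p_\Gamma(y)/q(y)\}$. A forecaster needs a starting matrix, which by invariance we take to be $I$. Put $V_0(\Gamma)=\delta(I,\Gamma_1)+V(\Gamma)$. By the identity of Shtarkov (1987), the minimax regret is
$$\mathcal R_T(v)=\inf_q\ \sup_y\ \sup_{V_0(\Gamma)\le v}\log\frac{p_\Gamma(y)}{q(y)}=\log\int\sup_{V_0(\Gamma)\le v}p_\Gamma(y)\,dy .$$
No assumption on the returns is involved.

**Theorem 3.** *(a) For all $d,T\ge1$ and $v\ge0$,*
$$\frac{d-1}2\,v\le\mathcal R_T(v)\le\frac{d-1}2\,v+C\,(d^2+d\,T^{1/3}v^{2/3}).$$

*(b) If $Cd^{3/2}T^{-1/2}\le v\le T$, then $\mathcal R_T(v)\ge c\,d\,T^{1/3}v^{2/3}$.*

*(c) There are an absolute constant $C_0\ge1$ and, for each $d$ and $T$, a positive density $q_T$ such that for all $y$ and $\Gamma$,*
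$$p_\Gamma(y)\le q_T(y)\exp\{C_0\Psi_T(V_0(\Gamma))\}. \tag{9}$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix E. The coefficient $(d-1)/2$ reflects the exponential volume growth of the cone: a rank-one jump of size $v$ can point in about $e^{(d-1)v/2}$ distinguishable directions.

For Gaussian means, Mourtada (2023) characterized the regret by global covering numbers and local Gaussian widths. We follow that division. The additional task is to cover paths in an unbounded curved space without losing any factor of $d$ or $\log T$. We do this by pursuing the path with quantized rank-one updates.

## 3.2 Point forecasts

Neto et al. (2009) forecast from the last fitted value, which for $\phi=1$ is carried forward unchanged. The next result bounds its error.

**Theorem 4.** *Assume (1), $0<\varepsilon\le1$ and $T\ge Cd/\varepsilon^2$. Let $\hat\Sigma$ solve (3) with $\lambda=\kappa d/\varepsilon$. Then*
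$$\mathbb E\,\delta(\hat\Sigma_T,\Sigma_T)\le C\,d\varepsilon+C\sum_{t=2}^Te^{-c\,\varepsilon^2(T-t)/d}\ \mathbb E\,\delta(\Sigma_{t-1},\Sigma_t).$$

The proof is in Appendix D. Let $\hat\Sigma_{t|t-H}$ be the last matrix fitted to $y_1,\dots,y_{t-H}$. Suppose $\mathbb EV(\Sigma)\le v$, $T\ge Cd$ and $v\ge Cd^{3/2}T^{-1/2}$, and take $\varepsilon=\min\{1,(v/T)^{1/3}\}$. For every horizon $1\le H\le d/\varepsilon^2$, Theorem 4 and the triangle inequality give
$$\sum_{T/2<t\le T}\mathbb E\,\delta(\hat\Sigma_{t|t-H},\Sigma_t)\le C\,(Td\varepsilon+dv/\varepsilon^2)+Hv\le C\,d\,(T^{2/3}v^{1/3}+v).$$
By (8), this worst-case rate cannot be improved, even by a method that sees the whole sample.

# 4 Conclusion

With an affine-invariant $\ell_1$ penalty, penalized likelihood smoothing extends to many assets. In the Gaussian model with $d\ge2$ and $T\ge Cd$, it is minimax in the sample size, the dimension and the variation simultaneously.

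Several questions remain. We have not computed a usable numerical value of $\kappa$, and we report no experiments. The forecaster $q_T$ involves high-dimensional integrals, so it is not efficient in the way the online algorithms cited above are. The rate in Section 3.2 uses a penalty that depends on $v$. Finally, Theorems 1 and 4 need Gaussian innovations, and it would be useful to extend them to heavier conditional tails.

# APPENDIX

# A Geometry of the cone

For matrices, $\|\cdot\|_p$ is the Schatten norm and $\langle X,Y\rangle=\operatorname{tr}(XY)$. We use the following known facts.

* Each $\delta_p$ is a metric, invariant under inversion and under $A\mapsto FAF^\top$ for invertible $F$. The curve $A\#_sB$ is a constant-speed geodesic, and $s\mapsto\delta_p(A\#_sB,A'\#_sB')$ is convex (Bhatia 2003; 2007, Chapter 6).
* The function $\sqrt\beta$ is a metric (Sra 2016). Also $\beta\le\mathrm{KL}/2$, by Jensen's inequality.
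* The unit sphere has a $1/4$-net $\mathcal U$ with at most $9^d$ points, and $\max_{u\in\mathcal U}|u^\top Xu|\ge\|X\|_\infty/2$ for symmetric $X$ (Vershynin 2018, Chapter 4).

Along $\Gamma(s)=A\#_sB$ we have $\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_1=\delta(A,B)$. For fixed $M$,
$$4\frac{d}{ds}\beta(M,\Gamma)=\big\langle2\Gamma^{1/2}(M+\Gamma)^{-1}\Gamma^{1/2}-I,\ \Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\big\rangle ,$$
and the first matrix has operator norm at most one. Hence
$$4|\beta(M,A)-\beta(M,B)|\le\delta(A,B). \tag{10}$$
From (4) and $|x|\le\varepsilon+\min(x^2,|x|)/\varepsilon$ we get
$$\delta(A,B)\le d\varepsilon+18\beta(A,B)/\varepsilon,\qquad0<\varepsilon\le1. \tag{11}$$

Let $A\diamond B=2(A^{-1}+B^{-1})^{-1}$ be the harmonic mean. Then
$$\sqrt{p_Ap_B}=e^{-\beta(A,B)}p_{A\diamond B},\qquad\delta(A\diamond B,A'\diamond B')\le\delta(A,A')+\delta(B,B'). \tag{12}$$
The identity is a direct computation. For the inequality, let $Q\succeq0$. The ratio $u^\top(B+Q)u/u^\top(A+Q)u$ lies between $1$ and $u^\top Bu/u^\top Au$. By the Courant–Fischer formula, $\delta(A+Q,B+Q)\le\delta(A,B)$. Apply this to the inverses and use the triangle inequality.

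# B Upper bounds on the regret

Put $\Gamma_0=I$ and $\mathcal V=\{\Gamma:V_0(\Gamma)\le v\}$. We partition $\mathcal V$ into cells and bound the integral of $\sup p_\Gamma$ over each cell.

## B.1 Rank-one pursuit

**Lemma 1.** *For $0<\varepsilon\le1/2$, the set $\mathcal V$ has a partition into at most $\exp\{C(dv/\varepsilon+T\varepsilon^2)\}$ cells such that any two paths in the same cell satisfy*
$$\max_t\delta_\infty(\Gamma_t,\Gamma'_t)\le3,\qquad\sum_t\delta_2(\Gamma_t,\Gamma_t')^2\le40\,Td\varepsilon^2 .$$

*Proof.* Interpolate $\Gamma$ by geodesics to get a curve $\Gamma(s)$, $0\le s\le T$. A pursuer $M$ starts at $I$. Put $X=M^{-1/2}\Gamma(s)M^{-1/2}-I$. While $\|X\|_\infty<\varepsilon$, time advances and $M$ stays fixed. While $\|X\|_\infty\ge\varepsilon$, time is frozen and we update
$$M^{-1}\leftarrow M^{-1/2}(I+\eta uu^\top)M^{-1/2},$$
with $u\in\mathcal U$ and $\eta=\pm\varepsilon/4$ chosen so that $\eta\,u^\top Xu\le-\varepsilon^2/8$.

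We count the updates with the potential $D=2\,\mathrm{KL}(\Gamma(s),M)$, familiar from quasi-Newton methods (Byrd and Nocedal 1989). An update changes $D$ by
$$\eta\,u^\top Xu+\eta-\log(1+\eta)\le-\varepsilon^2/8+\eta^2=-\varepsilon^2/16 .$$
While time advances,
$$\dot D=\big\langle\Gamma^{1/2}M^{-1}\Gamma^{1/2}-I,\ \Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\big\rangle ,$$
and the first matrix has the same eigenvalues as $X$. So the total increase of $D$ is at most $\varepsilon v$. Since $D$ starts at zero and is nonnegative, there are at most $N=\lfloor16v/\varepsilon\rfloor$ updates.

Pad the list of pairs $(u,\eta)$ arbitrarily to length $N$. This word determines matrices $M_0,\dots,M_N$ with $\delta(M_{j-1},M_j)\le\varepsilon$. Let $n(t)$ count the updates made at times $s\le t$. Then $\delta_\infty(M_{n(t)},\Gamma_t)\le2\varepsilon$. Classify the paths by three items.

1. The word. There are at most $(2\cdot9^d)^N$ choices.
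2. The nondecreasing sequence $\lfloor\varepsilon n(t)\rfloor$, $1\le t\le T$. With $k=\lfloor\varepsilon N\rfloor$, the number of choices is at most
$$\binom{T+k}k\le(1-\varepsilon^2)^{-T}\varepsilon^{-2k}\le e^{2T\varepsilon^2+N}.$$
3. If $N\ge1$, the first ball containing $n(\cdot)/N$ in the following covering. For any probability measure $Q$, the monotone functions with values in $[0,1]$ can be covered by $e^{C/r}$ balls of radius $r$ in $L_2(Q)$ (van der Vaart and Wellner 1996, Theorem 2.7.5). Take $Q$ uniform on $\{1,\dots,T\}$ and $r=1/N$.

The number of cells is as claimed. Two paths in one cell satisfy $\varepsilon|n(t)-n'(t)|\le1$ and $\sum_t(n(t)-n'(t))^2\le4T$. Both conclusions now follow from
$$\delta_p(\Gamma_t,\Gamma_t')\le4\varepsilon d^{1/p}+\varepsilon|n(t)-n'(t)|.\qquad\square$$

## B.2 Splitting the noise

We split the noise into block averages and a part with bounded partial sums. This is a matrix version of an argument used for scalar total variation; compare Neto et al. (2009, Appendix A) and Dalalyan, Hebiri and Lederer (2017).

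**Lemma 2.** *Let the $z_t$ be independent $N(0,I)$ vectors, $\xi_t=z_tz_t^\top-I$ and $\sqrt{d/T}\le\varepsilon\le1$. There is a random variable $R$ with $\mathbb ER\le CTd\varepsilon^2$ such that, for all symmetric $\Delta_1,\dots,\Delta_T$,*
$$\sum_t\langle\xi_t,\Delta_t\rangle\le R+\sum_t\|\Delta_t\|_2^2+\frac{Cd}\varepsilon\sum_{t\ge2}\|\Delta_t-\Delta_{t-1}\|_1 .$$

*Proof.* Cut $\{1,\dots,T\}$ into at most $T\varepsilon^2/d$ blocks with lengths in $[d/\varepsilon^2,4d/\varepsilon^2]$. It suffices to prove the inequality on one block, of length $n$, with $\mathbb ER\le Cd^2$.

Put $a=C_1\sqrt{dn}$. For each $k\le n$, cut the block into $k$ intervals with lengths in $[n/(2k),2n/k]$. Call $k$ *good* if, in each interval, all partial sums of $\xi_t$ from the left end have operator norm at most $a$. For a unit vector $u$, the $u^\top\xi_tu$ are independent centered $\chi^2_1$ variables. The maximal form of Bernstein's inequality and a union bound over $\mathcal U$ give
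$$\mathbb P(k\text{ is not good})\le2k\,9^d\exp\{-c\min(a^2k/n,a)\}\le2ke^{-\sqrt k}.$$
The last step holds for $C_1$ large, because the minimum is at least $C_1\max(d,\sqrt k)$.

Let $K$ be the first good $k$, and let $\bar\xi_t$ be the average of $\xi$ over the corresponding interval containing $t$. If no $k$ is good, put $\bar\xi_t=\xi_t$. The partial sums of $\xi_t-\bar\xi_t$ have operator norm at most $2a$ and vanish at the end of the block. Summation by parts gives the required inequality with $R=\sum_t\|\bar\xi_t\|_2^2$.

If $K$ exists, then $R\le K\cdot da^2\cdot2K/n=2C_1^2K^2d^2$, and
$$\mathbb E[K^2;\,K\text{ exists}]\le1+\sum_{k\ge1}2k(k+1)^2e^{-\sqrt k}\le C .$$
By the Cauchy–Schwarz inequality, the remaining event contributes at most $n(\mathbb E\|\xi_1\|_2^4)^{1/2}(2ne^{-\sqrt n})^{1/2}\le Cd^2$ to $\mathbb ER$. $\square$

## B.3 The integral over one cell

Let $T\ge4d$ and $\sqrt{d/T}\le\varepsilon\le1/2$. Fix a cell $\mathcal C$ of Lemma 1 and a path $M\in\mathcal C$. Define a moving frame by $F_0=I$ and
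$$F_t=F_{t-1}e^{X_t/2},\qquad X_t=\log(F_{t-1}^{-1}M_tF_{t-1}^{-\top}).$$
Then $F_tF_t^\top=M_t$ and $\|X_t\|_1=\delta(M_{t-1},M_t)$. For $\Gamma\in\mathcal C$, put $B_t=F_t^{-1}\Gamma_tF_t^{-\top}$ and $\Delta_t=B_t-I$. The eigenvalues of $B_t$ lie in $[e^{-3},e^3]$, so Lemma 1 gives
$$\sum_t\{\|\Delta_t\|_2^2+\mathrm{KL}(B_t,I)\}\le CTd\varepsilon^2. \tag{13}$$

To compare $\Delta_{t-1}$ with $\Delta_t$, let $F(s)=F_{t-1}e^{sX_t/2}$, $\Gamma(s)=\Gamma_{t-1}\#_s\Gamma_t$ and $B(s)=F(s)^{-1}\Gamma(s)F(s)^{-\top}$. Since $F(s)F(s)^\top=M_{t-1}\#_sM_t$, convexity of $\delta_\infty$ gives $\|B(s)\|_\infty\le e^3$. Moreover
$$\dot B=-\tfrac12(X_tB+BX_t)+F^{-1}\dot\Gamma F^{-\top},$$
so $\|\dot B\|_1\le e^3\{\delta(M_{t-1},M_t)+\delta(\Gamma_{t-1},\Gamma_t)\}$. Therefore
$$\sum_{t\ge2}\|\Delta_t-\Delta_{t-1}\|_1\le2e^3v. \tag{14}$$

Substituting $y_t=F_tx_t$ gives $\int\sup_{\mathcal C}p_\Gamma=\mathbb Ee^{f(z)}$, where $z$ is standard Gaussian and
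$$f(x)=\sup_{\mathcal C}\tfrac12\sum_t\{|x_t|^2-x_t^\top B_t^{-1}x_t-\log\det B_t\}.$$
We use the dual form of the Gaussian transport inequality (Talagrand 1996, Bobkov and Götze 1999). It states that if $f(x)\le g(z)+|x-z|^2/2$ for all $x,z$, and $g$ is integrable, then $\log\mathbb Ee^{f(z)}\le\mathbb Eg(z)$. Since
$$|x|^2-x^\top B^{-1}x-|x-z|^2=2x^\top z-x^\top B^{-1}x-|z|^2\le z^\top(B-I)z,$$
we may take
$$g(z)=\sup_{\mathcal C}\sum_t\{\tfrac12\langle\xi_t,\Delta_t\rangle+\mathrm{KL}(B_t,I)\}\ge0 .$$
By Lemma 2, (13) and (14), $\mathbb Eg\le C(dv/\varepsilon+Td\varepsilon^2)$. Summing over the cells gives
$$\mathcal R_T(v)\le C(dv/\varepsilon+Td\varepsilon^2).$$
Choose $\varepsilon$ as the point of $[\sqrt{d/T},1/2]$ nearest to $(v/T)^{1/3}$. This yields
$$\mathcal R_T(v)\le C\,\Psi_T(v). \tag{15}$$
For $T<4d$, extending the paths as constants shows that $\mathcal R_T(v)\le\mathcal R_{4d}(v)\le C(dv+d^2)$. So (15) holds for every $T$. It proves the upper bound of Theorem 3(a) when $v\le T$.

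## B.4 The exact linear term

Let $v\ge T$ and $b=5\sqrt{v/T}$. The sphere has an $e^{-b/2}$-net $\mathcal U'$ with at most $2d(1+2e^{b/2})^{d-1}\le e^{(d-1)b/2+Cd}$ points (Rudelson and Vershynin 2009, Proposition 2.1).

Start a pursuer at $M=I$. At each integer $t$, repeat the following step as long as $\delta_\infty(M,\Gamma_t)\ge b$. The matrix $B=M^{-1/2}\Gamma_tM^{-1/2}$ has a unit eigenvector $w$ whose eigenvalue is at least $e^b$ or at most $e^{-b}$. Choose $u\in\mathcal U'$ with $|u-w|\le e^{-b/2}$. Replace $M$ by $M^{1/2}e^{\pm buu^\top}M^{1/2}$, with the sign of the log-eigenvalue.

In the first case $u^\top(I+B)^{-1}u\le2e^{-b}$, so $4\beta(M,\Gamma_t)$ changes by
$$2\log\{1+(e^b-1)\,u^\top(I+B)^{-1}u\}-b\le2\log3-b .$$
The second case is the same, because $\beta$ is invariant under inversion. By (10), the moves of $\Gamma$ raise $4\beta$ by at most $v$ in total. So there are at most $N=\lfloor v/(b-2\log3)\rfloor$ updates, and $Nb\le v(1+4/b)$.

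The positions of the pursuer after the updates at times $1,\dots,T$ form one of at most $2^{T+N}(2|\mathcal U'|)^N$ sequences. Finally, $\delta_\infty(M,\Gamma_t)\le b$ implies $p_{\Gamma_t}\le e^{db}p_{e^bM}$. Hence
$$\mathcal R_T(v)\le\tfrac{d-1}2Nb+CdN+T+Tdb\le\tfrac{d-1}2v+Cd\sqrt{Tv}.$$
Since $\sqrt{Tv}\le T^{1/3}v^{2/3}$, the upper bound in (a) follows.

## B.5 One forecaster for all $v$

Let $\tilde q(y)=\sup_\Gamma p_\Gamma(y)\exp\{-C_0\Psi_T(V_0(\Gamma))\}$. Group the paths by the integer part $j\ge1$ of $\Psi_T(V_0(\Gamma))/d^2$. With $C$ from (15) and $C_0=2C+1$,
$$\int\tilde q\le\sum_{j\ge1}e^{C(j+1)d^2-C_0jd^2}<1 .$$
So $q_T=\tilde q/\int\tilde q$ satisfies (9). $\square$

# C Proof of Theorem 1

Set $\kappa=16C_0$. Passing from a coding inequality to a risk bound is an idea of Barron and Cover (1991); see also Zhang (2006). Here (12) makes the passage direct.

The function $\Psi_n$ is increasing and subadditive. By the arithmetic-geometric mean inequality,
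$$\Psi_n(v)\le d^2+2dv/\varepsilon+nd\varepsilon^2,\qquad0<\varepsilon\le1. \tag{16}$$
In particular,
$$4C_0\Psi_T(v)\le\tfrac12\mathrm{pen}_\varepsilon(v),\qquad\sqrt{d/T}\le\varepsilon\le1. \tag{17}$$

Let $\Gamma$ be predictable. Let $q$ be the density of the image of $q_T$ under $y_t\mapsto\Gamma_1^{1/2}y_t$, and put $Z=\log q(y)+L(\Gamma)$. The matrix $\Gamma_1$ is $\mathcal F_0$-measurable. Factoring $q$ into conditional densities and conditioning successively therefore gives $\mathbb E\,q(y)/p_\Sigma(y)=1$. Thus
$$\mathbb EZ\le\mathbb E\sum_t\mathrm{KL}(\Sigma_t,\Gamma_t),\qquad\text{and}\quad\mathbb Ee^Z=1\ \text{ if }\Gamma=\Sigma. \tag{18}$$

Let $S$ be any path, and write $\mathcal B=\sum_t\beta(S_t,\Gamma_t)$ and $e_t=\delta(S_t,\Gamma_t)$. By (12),
$$\mathcal B=\tfrac12L(S)+\tfrac12L(\Gamma)-L(S\diamond\Gamma).$$
Also by (12), the path $S\diamond\Gamma$, started from $\Gamma_1$, has length at most $e_1+V(S)+V(\Gamma)$. So (9) gives, for all $S$ simultaneously,
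$$\mathcal B\le\tfrac12\{L(S)-L(\Gamma)\}+Z+C_0\Psi_T\big(e_1+V(S)+V(\Gamma)\big). \tag{19}$$

To remove $e_1$, note that $e_1\le\bar e+V(S)+V(\Gamma)$, where $\bar e=T^{-1}\sum_te_t$. Apply (16) with $\varepsilon=\sqrt{d/T}$. Then apply (11) with $\varepsilon=72C_0\sqrt{d/T}$, which is at most one because $T\ge Cd$. We obtain
$$\Psi_T(\bar e)\le2d^2+2\sqrt{dT}\,\bar e\le Cd^2+\mathcal B/(2C_0).$$
Subadditivity now turns (19) into
$$\mathcal B\le L(S)-L(\Gamma)+2Z+4C_0\Psi_T(V(S))+4C_0\Psi_T(V(\Gamma))+Cd^2. \tag{20}$$

*Existence.* Take $\Gamma\equiv I$ and $\lambda=\kappa d/\varepsilon$ with $\sqrt{d/T}\le\varepsilon\le1$. By (17) and (20), the difference $L(S)+\lambda V(S)-\sum_t\beta(S_t,I)$ is almost surely bounded below in $S$. So the continuous objective (3) has compact sublevel sets and attains its minimum.

*Risk.* By (17) and the definition of $\hat\Sigma$,
$$L(\hat\Sigma)+4C_0\Psi_T(V(\hat\Sigma))\le L(\Gamma)+\min_\varepsilon\mathrm{pen}_\varepsilon(V(\Gamma))\le L(\Gamma)+C\Psi_T(V(\Gamma)),$$
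where the minimum runs over the grid. The same holds for the variant of Section 2.4, because $V\le2P_{\phi,M}$ implies $\frac12\mathrm{pen}_\varepsilon(V)\le\mathrm{pen}_\varepsilon(P_{\phi,M})$. Inserting this in (20) gives
$$\sum_t\beta(\hat\Sigma_t,\Gamma_t)\le2Z+C\Psi_T(V(\Gamma)).$$
With $\Gamma=\Sigma$, (18) and Markov's inequality give (6). For general $\Gamma$,
$$\beta(\hat\Sigma_t,\Sigma_t)\le2\beta(\hat\Sigma_t,\Gamma_t)+2\beta(\Gamma_t,\Sigma_t)\le2\beta(\hat\Sigma_t,\Gamma_t)+\mathrm{KL}(\Sigma_t,\Gamma_t),$$
and (18) gives (7). $\square$

# D Proof of Theorem 4

We may assume $\mathbb EV(\Sigma)<\infty$. Let $J_k$ be the set of the last $k$ dates, and put
$$e_t=\delta(\hat\Sigma_t,\Sigma_t),\qquad V_k=\sum_{t\in J_k,\,t\ge2}\delta(\Sigma_{t-1},\Sigma_t).$$
Define $\hat V_k$ in the same way from $\hat\Sigma$, and set
$$a_k=\sum_{t\in J_k}\beta(\hat\Sigma_t,\Sigma_t)+\tfrac\lambda4\hat V_k .$$

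Let $k<T$ and $s=T-k$. Compare $\hat\Sigma$ with the path equal to $\hat\Sigma$ up to time $s$ and to $\Sigma$ afterwards. Writing $L_k$ for the negative log-likelihood on $J_k$, optimality gives
$$L_k(\hat\Sigma)-L_k(\Sigma)\le\lambda(e_s+V_k-\hat V_k).$$
Apply (19) on $J_k$ with $\Gamma=\Sigma$. The argument of $\Psi_k$ there is at most $e_s+\hat V_k+V_k$. By (16) and $2C_0d/\varepsilon=\lambda/8$,
$$a_k\le\lambda e_s+\lambda V_k+Z_k+C_0(d^2+kd\varepsilon^2),\qquad\mathbb EZ_k\le0 .$$
Put $m=18\kappa d/\varepsilon^2$. By (11),
$$\lambda e_s\le\kappa d^2+m\,\beta(\hat\Sigma_s,\Sigma_s)\le\kappa d^2+m(a_{k+1}-a_k).$$
With $\rho=m/(m+1)$, we conclude that
$$a_k\le\rho\,a_{k+1}+(1-\rho)b_k,\qquad\text{where}\quad\mathbb Eb_k\le2\lambda\,\mathbb EV_k+C(d^2+kd\varepsilon^2).$$
For $k=T$, optimality, (17) and (20) give $a_T\le b_T$, with the same bound on $\mathbb Eb_T$.

Iterate from $k_0=\lceil d/\varepsilon^2\rceil\le\min(m,T)$. Then $a_{k_0}$ is at most a weighted average of $b_{k_0},\dots,b_T$. Under these weights the mean of $k$ is at most $k_0+m$, and the mass of $\{k\ge j\}$ is at most $\rho^{j-k_0}\le3\rho^j$. Hence, with $w=\sum_{t\ge2}\rho^{T-t}\,\mathbb E\,\delta(\Sigma_{t-1},\Sigma_t)$,
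$$\mathbb Ea_{k_0}\le C(d^2+\lambda w),\qquad\mathbb EV_{k_0}\le3w .$$
Finally, the triangle inequality and (11) give
$$e_T\le\frac1{k_0}\sum_{t\in J_{k_0}}e_t+\hat V_{k_0}+V_{k_0}\le d\varepsilon+\frac{C}{\lambda}\,a_{k_0}+V_{k_0}.$$
So $\mathbb Ee_T\le C(d\varepsilon+w)$. Since $\rho\le e^{-c\varepsilon^2/d}$, the theorem follows. $\square$

# E Lower bounds

## E.1 A packing

There is a finite set $\Theta$ of symmetric matrices with $|\Theta|\ge e^{4d^2}$ such that, for distinct $\theta,\theta'\in\Theta$,
$$\|\theta\|_\infty\le1,\qquad2\|\theta-\theta'\|_1\ge\|\theta-\theta'\|_2^2\ge c_1d. \tag{21}$$
This is a volume ratio argument, as in Ma and Wu (2015). A standard Gaussian symmetric matrix has expected operator norm at most $C\sqrt d$ and expected Frobenius norm at least $cd$. So a uniform point of the Frobenius unit sphere has expected operator norm at most $C/\sqrt d$. The operator unit ball therefore contains half of the Frobenius ball of radius $c\sqrt d$. A maximal $\sqrt{c_1d}$-separated subset of the operator ball then has at least $\frac12(c/\sqrt{c_1})^{d(d+1)/2}$ points. A small absolute $c_1$ gives the claim.

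For $0<a\le1/2$, the matrices $I+a\theta$ have spectra in $[\frac12,\frac32]$. Consequently, for distinct $\theta,\theta'\in\Theta$,
$$\delta_\infty(I,I+a\theta)\le2a,\qquad\mathrm{KL}(I+a\theta,I)\le da^2/2,\qquad\delta(I+a\theta,I+a\theta')\ge c\,ad. \tag{22}$$

## E.2 Proof of Theorem 2

Let $r$ be the expression in braces in (8). It suffices to construct a distribution such that, for every $t$ and every estimator,
$$\mathbb P\{\delta(\tilde\Sigma_t,\Sigma_t)\ge c\,dr\}\ge c. \tag{23}$$
Indeed, on this event (11) with $\varepsilon=\min(1,cr/2)$ gives $\beta\ge c\,d\min(r^2,r)\ge c\,\Psi_T(v)/T$.

In each construction the path is constant on blocks of length $n$, with independent values on different blocks. Only the block containing $t$ carries information on $\Sigma_t$, and a shorter last block carries less. Let $C_2$ be a large absolute constant.

*Case $v\le C_2T$.* Take
$$a=\tfrac12\min\big\{1,\max\big(\sqrt{d/T},(v/T)^{1/3}\big)\big\}\ge cr,\qquad n=\lceil d/a^2\rceil .$$
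On each block let $\Sigma=I+a\theta$, with $\theta$ uniform on $\Theta$. If $a=\frac12\sqrt{d/T}$, there is only one block. Otherwise $d\sum_t\delta_\infty(\Sigma_{t-1},\Sigma_t)\le4adT/n\le4a^3T\le v$. By (22), the mutual information between one $\theta$ and the data is at most $nda^2/2\le d^2$. By Fano's inequality, any guess of $\theta$ is wrong with probability at least $1/2$. The separation in (22) gives (23).

*Case $v>C_2T$ and $d\ge3$.* Take $n=\lfloor d/3\rfloor\ge d/5$, $m=3n$ and $a=v/(10T)$. The last $d-m$ coordinates are independent of the others and have covariance $I$. On the first $m$ coordinates let
$$\Sigma=GG^\top+e^{-a}I,$$
where $G$ is $m\times2n$ with independent $N(0,1/m)$ entries. Condition this law on $\|\Sigma\|_\infty\le C_3$, for a large absolute $C_3$. Then $\delta_\infty(I,\Sigma)\le a$ if $C_2$ is large, and the variation constraint holds because $2adT/n\le v$.

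Consider first the unconditioned law. The data of a block can be written $Y=G\Phi+e^{-a/2}\Xi$, with independent standard Gaussian matrices $\Phi$ and $\Xi$ of sizes $2n\times n$ and $m\times n$. Choose an orthogonal matrix $(Q_1,Q_2)$, depending only on $\Phi$, such that $Q_1$ spans the columns of $\Phi$. Put $G_i=GQ_i$. Then
$$GG^\top=G_1G_1^\top+G_2G_2^\top,$$
and $G_2$ is independent of $(G_1,Y)$. Replace $G_2$ by an independent copy $G_3$ to obtain $\Sigma'$. The pairs $(Y,\Sigma)$ and $(Y,\Sigma')$ have the same law.

The matrix $W=(G_1,G_2,G_3)$ is square Gaussian, and $\Sigma+\Sigma'\succeq WW^\top$. The determinant of $WW^\top$ is distributed as a product of independent variables $\chi_j^2/m$, $1\le j\le m$. Since $\mathbb E(\chi_j^2/j)^{-1/4}\le C$, we get $\mathbb E\det(WW^\top)^{-1/4}\le e^{Cm}$. Also $\mathbb E\|G\|_\infty\le C$. So with probability at least $1/2$,
$$\|\Sigma\|_\infty\le C_3,\qquad\|\Sigma'\|_\infty\le C_3,\qquad\det(\Sigma+\Sigma')\ge e^{-Cm}.$$
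Both $\Sigma$ and $\Sigma'$ have $n$ eigenvalues equal to $e^{-a}$. On this event, for $C_2$ large,
$$\delta(\Sigma,\Sigma')\ge4\beta(\Sigma,\Sigma')\ge2an-Cm\ge an .$$
Any estimate is then at distance at least $an/2$ from one of the two matrices. By symmetry,
$$\mathbb P\{\delta(\tilde\Sigma_t,\Sigma)\ge an/2,\ \|\Sigma\|_\infty\le C_3\}\ge1/4 .$$
Conditioning on $\|\Sigma\|_\infty\le C_3$ can only raise this probability, which proves (23).

*Case $v>C_2T$ and $d=2$.* Take $n=1$ and $a=v/(10T)$. With equal probabilities let $\Sigma=I$ or $\Sigma=e^{-auu^\top}$, where $u$ is uniform on the circle. The variation constraint holds because $4aT\le v$. Under both alternatives $y_t$ is rotation invariant, and $|y_t|^2$ has density at least $c$ on $[1,2]$. So every test between them errs with probability at least $c$. The alternatives are at distance $a$, which gives (23). $\square$

## E.3 Lower bounds in Theorem 3

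For (a), use the paths equal to $I$ before time $T$ and to $e^{vuu^\top}$ at time $T$, with $|u|=1$. The supremum over $u$ of the density of $y_T$ is
$$(2\pi)^{-d/2}e^{-v/2}\exp(-e^{-v}|y_T|^2/2),$$
and its integral is $e^{(d-1)v/2}$.

For (b), take $a=\frac12(v/T)^{1/3}$ and $n=\lceil C_4d/a^2\rceil$, with $C_4$ a large absolute constant. The lower bound on $v$ ensures $n\le T$. Consider the paths that take a value $I+a\theta$, $\theta\in\Theta$, on each of $k=\lfloor T/n\rfloor$ blocks and then stay constant. They satisfy $V_0\le4adk\le v$.

The sample covariance of a block has mean squared Frobenius error at most $5d^2/n$. For $C_4$ large, its error is less than $a\sqrt{c_1d}/2$ with probability at least $1/2$. To each path associate the event that this happens in all $k$ blocks. By (21) these events are disjoint, and each has probability at least $2^{-k}$ under its own path. Hence
$$\mathcal R_T(v)\ge k\log(|\Theta|/2)\ge3kd^2\ge c\,d\,T^{1/3}v^{2/3}.\qquad\square$$
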